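# On the best efficiency of second order parameter estimators built from finitely many kernel statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many estimators of the second order parameter ρ of a heavy tail are functions of a few weighted means of the top log-spacings, with weights chosen in advance. We determine the price of this construction. The number k of upper order statistics is given, and the bias is negligible under a third order condition of von Mises type. Among all measurable functions of m deterministic weighted means, the smallest efficiency loss that can be guaranteed on a compact interval of values of ρ has exact order $m^2q^{2m}$ as $m\to\infty$. Here q is an elliptic nome attached to the interval. The exact constant is obtained when $q^2\le 1/5$, which covers every compact interval in $[-50,0)$. The lower bound applies to the asymptotic variances of the estimators of Deme, Gardes and Girard, and the upper bound is attained within their general scheme. We also give an explicit estimator, based on two weighted means, whose variance efficiency exceeds 90% for all $\rho\in[-5/2,-1/4]$.

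**Keywords:** Heavy-tailed distribution; Second order parameter; Kernel statistics; Asymptotic efficiency; Kolmogorov width.

**AMS Subject Classifications:** 62G32 - 62G20 - 62G30 - 41A46

## 1 Introduction

Consider an independent sample from a cumulative distribution function F with extreme-value index $\gamma>0$, and denote by $X_{1,n}\le\dots\le X_{n,n}$ its order statistics. The speed at which the tail of F approaches a Pareto tail is described by a parameter $\rho<0$, which is used for bias reduction and for threshold selection. Its estimators [3, 9, 10, 11, 19] are usually built from a few moments of the log-excesses, or from a few kernel statistics

$$R_k(H)=\sum_{j=1}^k Z_j\int_{(j-1)/k}^{j/k}H(u)\,du,\qquad Z_j=j(\log X_{n-j+1,n}-\log X_{n-j,n}).\tag{1}$$

Deme, Gardes and Girard [5] identified the common structure of such estimators. A location and scale invariant function ψ is applied to a vector $T_n\in\mathbb R^d$ of statistics, and the limit of $\psi(T_n)$ is inverted. They prove asymptotic normality for this scheme and tune one parameter within a family with $d=8$. Their work raises the question of what can be achieved, for a given dimension, when the kernels and ψ are both free.

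The question is easy for a single value of ρ. The difficulty is that the same kernels must serve for all the values of ρ in an interval J. We show that, for a given k with negligible bias, the smallest worst-case loss of efficiency with m kernel statistics satisfies

$$L_m(J)\sim 32\Big(\frac{\pi}{\kappa K}\Big)^3m^2q^{2m+3/2}\qquad(m\to\infty),\tag{2}$$

provided $q^2\le1/5$. The elliptic quantities κ, K and q depend only on J and are defined in (5). For every compact J the order in (2) is correct, but the constant is not when $q^2>1/2$. The lower bound allows arbitrary deterministic weights depending on n, and arbitrary measurable functions of the resulting statistics. In the scheme of [5], m corresponds to $d-1$.

Classical lower bounds for heavy tails concern γ [6, 12], or tests between second order classes [2]. Our benchmark for efficiency comes from the exponential regression model of [1, 7]. The corresponding three-parameter information matrix was recently used by Zhou [21] for confidence sets on γ, and we claim no novelty for the benchmark itself. To our knowledge, kernels for estimating ρ have so far been compared only within particular families, and no bound on $L_m(J)$ was available.

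The proof reduces (2) to a width problem in a Hardy space. Geometric decay of such widths is classical [8]. Parfenov [16] obtained asymptotic formulas for the uniform norm on a circle, and Osipenko and Wilderotter [15] treated periodic classes. Here a derivative is measured uniformly on a real segment, and we give a direct proof. It uses Szegő functions, the test subspace and alternation methods described in [17], and the averaging idea of Ismagilov [13].

The main results are stated in Section 2. Section 3 describes power kernels and the optimal kernels. Section 4 applies the bounds to [5] and presents explicit estimators, and Section 5 compares asymptotic variances. Proofs are postponed to Section 6.

## 2 Main results

Two conditions are assumed throughout.

**(C1)** For small p, the function $\eta(p)=-p\,\frac{d}{dp}\log F^{\leftarrow}(1-p)$ exists, is continuous, and satisfies
$$\eta(p)=\gamma+cp^{-\rho}+\epsilon(p),$$
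where $\gamma>0$, $c\ne0$, $\rho<0$ and $\epsilon(p)=O(p^{-\rho-\beta})$ for some $\beta<0$.

**(C2)** The sequence $k=k_n$ is intermediate: $k\to\infty$ and $k/n\to0$. With $A_n=c(n/k)^\rho$ and $v_n=k^{1/2}A_n$, one has $|v_n|\to\infty$ and $k^{1/2}\sup_{p\le 2k/n}|\epsilon(p)|\to0$.

For instance, the Burr distribution satisfies **(C1)** with $\eta(p)=\gamma/(1-p^{-\rho})$.

To exclude superefficiency, estimators are evaluated on shrinking neighborhoods of F. For $t\in\mathbb R^3$, put
$$\gamma_{n,t}=\gamma+t_1k^{-1/2},\qquad A_{n,t}=A_n+t_2k^{-1/2},\qquad \rho_{n,t}=\rho+t_3/v_n.$$
Define $F_{n,t}$ by keeping $F^{\leftarrow}(1-p)$ for $p\ge2k/n$ and extending it continuously to smaller p, with η replaced by
$$\eta_{n,t}(p)=\gamma_{n,t}+A_{n,t}(np/k)^{-\rho_{n,t}}+\epsilon(p).$$
For large n, this is a heavy-tailed distribution with second order parameter $\rho_{n,t}$. The local risk of an estimator is
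$$\mathcal R(\hat\rho_n,F)=\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{|t|\le C}\mathbb E_{F_{n,t}}\big[C\wedge v_n^2(\hat\rho_n-\rho_{n,t})^2\big].$$

Let $L_2$ be the real space $L_2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$, and let $L_2^0$ be the subspace of functions with zero integral. Set $\sigma(\rho)=(1-\rho)(1-2\rho)^{3/2}/|\rho|$. For a closed subspace $V\subset L_2$, introduce

$$\mathrm{eff}_V(\rho)=\sigma^2(\rho)\sup\big\{\langle h,u^{-\rho}\log u\rangle^2:\ h\in V\cap L_2^0,\ \|h\|\le1,\ \langle h,u^{-\rho}\rangle=0\big\}.\tag{3}$$

By Lemma 1 below, this number lies in $[0,1]$ and equals 1 when $V=L_2$. The first two theorems identify it as the best efficiency available from the kernels in V.

**Theorem 1.** *Fix an intermediate sequence k.*

*(i) Under* **(C1)** *and* **(C2)**, *every measurable function $\hat\rho_n$ of $(Z_1,\dots,Z_k)$ satisfies $\mathcal R(\hat\rho_n,F)\ge\gamma^2\sigma^2(\rho)$.*

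*(ii) Let $H_{n,1},\dots,H_{n,m}\in L_2$ be deterministic. There is a space V of dimension at most m, not depending on F, with the following property. Under* **(C1)** *and* **(C2)**, *every measurable function $\hat\rho_n$ of $(R_k(H_{n,i}))_{i\le m}$ satisfies*
$$\mathcal R(\hat\rho_n,F)\ge\gamma^2\sigma^2(\rho)/\mathrm{eff}_V(\rho).$$
*If the $H_{n,i}$ converge in $L_2$ to linearly independent functions, V can be taken as the span of the limits.*

Let $J=[\rho_{\min},\rho_{\max}]$ with $\rho_{\min}<\rho_{\max}<0$. Given an orthonormal basis $H_1,\dots,H_m$ of a space $V\subset L_2^0$, put $f(\rho)=(\langle H_i,u^{-\rho}\rangle)_{i\le m}$. The following condition ensures identifiability.

**(C3)** For all $\rho,\varrho\in J$, the vectors $f(\rho)$ and $(f(\varrho)-f(\rho))/(\varrho-\rho)$ are linearly independent. The second one is read as $f'(\rho)$ when $\varrho=\rho$.

By compactness, **(C3)** extends to a compact interval $J'\subset(-\infty,0)$ containing J in its interior. Define

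$$\psi_V(x)=\min\ \operatorname*{argmax}_{\varrho\in J'}\frac{(x\cdot f(\varrho))^2}{|f(\varrho)|^2},\qquad \hat\rho_n^V=\psi_V(R_k(H_1),\dots,R_k(H_m)).\tag{4}$$

This estimator belongs to the scheme of [5] with $d=m+1$. It suffices to take $T_n=\gamma^{-1}(R_k(1),R_k(1+H_1),\dots,R_k(1+H_m))$ and $\psi(x_0,\dots,x_m)=\psi_V(x_1-x_0,\dots,x_m-x_0)$.

**Theorem 2.** *Suppose* **(C1)**–**(C3)** *hold and $\rho\in J$. Then*
$$v_n(\hat\rho_n^V-\rho)\xrightarrow{d}\mathcal N\big(0,\gamma^2\sigma^2(\rho)/\mathrm{eff}_V(\rho)\big),$$
*and $\mathcal R(\hat\rho_n^V,F)$ equals this variance.*

It remains to optimize the kernels. Let
$$L_m(J)=\inf_{\dim V\le m}\ \sup_{\rho\in J}\,(1-\mathrm{eff}_V(\rho)).$$
Put $a=1/2-\rho_{\max}$ and $b=1/2-\rho_{\min}$. With $\mathbf K(x)=\int_0^{\pi/2}(1-x^2\sin^2\theta)^{-1/2}d\theta$, define

$$\kappa=\sqrt{1-a^2/b^2},\quad K=\mathbf K(\kappa),\quad q=e^{-\pi\mathbf K(a/b)/K},\quad \Lambda_m=32\Big(\frac{\pi}{\kappa K}\Big)^3m^2q^{2m+3/2}.\tag{5}$$

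Our main result is the following.

**Theorem 3.** *For every such interval J,*
$$\max\Big\{1,\frac1{2(1-q^2)}\Big\}\le\liminf_{m\to\infty}\frac{L_m(J)}{\Lambda_m}\le\limsup_{m\to\infty}\frac{L_m(J)}{\Lambda_m}\le\max\Big\{1,\frac{4q^2}{1-q^2}\Big\}.$$
*The upper bound is achieved by subspaces of $L_2^0$ which satisfy* **(C3)** *for large m. In particular, $L_m(J)\sim\Lambda_m$ if $q^2\le1/5$.*

The two bounds always differ by a factor less than 8. The complementary nome $q'$ satisfies $\log q\log q'=\pi^2$ and $q'\ge a^2/(16b^2)$, so that $q^2\le\exp(-\pi^2/\log(4b/a))$. Hence $q^2<1/5$ as soon as $b/a\le101$, which is the case when $J\subset[-50,0)$.

**Corollary 1.** *Let k be intermediate with $k^{1/2}(n/k)^{\rho_{\min}}\to\infty$. Let $\mathcal F$ be the set of distributions satisfying* **(C1)** *and* **(C2)** *with $\rho\in J$. If $q^2\le1/5$, then*
$$\inf\ \sup_{F\in\mathcal F}\frac{\mathcal R(\hat\rho_n,F)}{\gamma^2\sigma^2(\rho)}=1+\Lambda_m(1+o(1))\qquad(m\to\infty),$$
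*where the infimum runs over all sequences of measurable functions of m deterministic linear combinations of $Z_1,\dots,Z_k$. For arbitrary q, the left-hand side exceeds 1 by a quantity of exact order $\Lambda_m$.*

## 3 Examples of kernels

Two functions of $L_2^0$ play a central role:

$$p_\rho(u)=\frac{\sqrt{1-2\rho}}{\rho}\big(1-(1-\rho)u^{-\rho}\big),\qquad e_\rho=-(1-2\rho)\frac{\partial p_\rho}{\partial\rho}.\tag{6}$$

**Lemma 1.** *The functions $p_\rho$ and $e_\rho$ are orthonormal, and $\mathrm{eff}_V(\rho)$ is the squared norm of the projection of $e_\rho$ on $V\cap L_2^0\cap p_\rho^\perp$. Suppose $V\subset L_2^0$, and let Q be the orthogonal projection on $L_2^0\cap V^\perp$. Then $1-\mathrm{eff}_V(\rho)\ge\|Qe_\rho\|^2$. If moreover $\|Qp_\rho\|<1$, then*

$$1-\mathrm{eff}_V(\rho)=\|Qe_\rho\|^2+\frac{\langle Qe_\rho,Qp_\rho\rangle^2}{1-\|Qp_\rho\|^2}\le\frac{\|Qe_\rho\|^2}{1-\|Qp_\rho\|^2}.\tag{7}$$

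Thus $e_\rho$ is the efficient kernel at ρ. For power kernels, the efficiency has a closed form.

**Proposition 1.** *Let $\varrho_1,\dots,\varrho_m\le0$. Let V be spanned by the functions $u^{-\varrho}(\log u)^j$, where $j\ge0$ is less than the multiplicity of ϱ in the list $0,\varrho_1,\dots,\varrho_m$. Then*
$$\mathrm{eff}_V(\rho)=1-B^2(\rho)-\frac{(1-2\rho)^2B'(\rho)^2}{1-B^2(\rho)},\qquad B(\rho)=\prod_{i=1}^m\frac{\varrho_i-\rho}{1-\rho-\varrho_i}.$$

For $m=2$ and $\varrho_1=\varrho_2=0$, this gives the variance $\gamma^2(1-\rho)^6(2\rho^2-2\rho+1)/\rho^2$, which is that of the estimator of Fraga Alves, Gomes and de Haan [9].

The kernels achieving the upper bound in Theorem 3 have a different form. They are the sums
$$e_{\rho_{l-1}}+e_{\rho_l},\qquad l=1,\dots,m,$$
of efficient kernels at adjacent nodes $\rho_l=1/2-b\,\mathrm{dn}(K\theta_l/\pi,\kappa)$. Here dn is the Jacobi elliptic function, and $\theta_l$ is a small perturbation of $l\pi/m$ specified in Section 6.3.

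## 4 Applications

### 4.1 The scheme of Deme, Gardes and Girard

In [5], a centered and rescaled version of $T_n$ converges to a vector $f(\rho)$, with Gaussian fluctuations of covariance $\gamma^2\Sigma$. Suppose that ψ is location and scale invariant and continuously differentiable near $f(\rho)$, and that $\varphi=\psi\circ f$ is invertible with $\varphi'(\rho)\ne0$. Theorem 2 of [5] gives the asymptotic variance
$$\mathcal V(\rho)=\gamma^2\,\nabla\psi(f(\rho))\cdot\Sigma\,\nabla\psi(f(\rho))/\varphi'(\rho)^2.$$
We consider the following structure.

**(C4)** There are $H_1,\dots,H_d\in L_2$ with $f_i(\rho)=\langle H_i,u^{-\rho}\rangle$, $\Sigma_{ij}=\langle H_i,H_j\rangle$ and $\zeta_i:=\langle H_i,1\rangle>0$. Moreover, $\psi((\lambda^{\zeta_i}x_i)_i)=\psi(x)$ for $\lambda>0$.

In both families of [5], $T_{n,i}$ is a statistic divided by $\gamma^{\zeta_i}$. The last requirement then says that $\psi(T_n)$ can be computed without knowing γ.

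In their notation, the log-spacings family has $H_i=\theta_iH_{\tau_i}$. The log-excesses family has
$$H_i(u)=\frac{\theta_i\alpha_i}{u}\int_0^uG_{\tau_i,\alpha_i}(v)(-\log v)^{\alpha_i-1}dv.$$
This follows from Fubini's theorem, because the limiting covariance of the log-excesses is $\gamma^2(u\wedge v-uv)/(uv)=\gamma^2\int_{u\vee v}^1x^{-2}dx$. (The denominator $uv$, which is needed to recover the variance of the Hill estimator, is omitted in the operator ϑ of [5].)

**Corollary 2.** *Under* **(C4)**, *if $\mathcal V$ is defined throughout J, then*
$$\inf_{\rho\in J}\gamma^2\sigma^2(\rho)/\mathcal V(\rho)\le1-L_{d-1}(J)<1.$$
*For the estimators of Section 4 of [5], $L_{d-1}(J)$ can be replaced by $L_4(J)$.*

### 4.2 Two explicit estimators

Two fixed kernels already perform well on a wide interval. Let
$$H_1(u)=2-u+6u\log u,\qquad H_2(u)=7-8u-6u\log u-18u\log^2u,$$
and define
$$Y_n=\frac{R_k(H_1)}{R_k(H_2)},\qquad \hat z_n=\frac{2Y_n}{1+\sqrt{1+8Y_n^2}},\qquad \hat\rho_{n,1}=\frac{1+2\hat z_n}{\hat z_n-1}.$$

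**Proposition 2.** *Suppose* **(C1)** *and* **(C2)** *hold with $\rho>-4-3\sqrt2$, and put $z=(1+\rho)/(\rho-2)$. Then $v_n(\hat\rho_{n,1}-\rho)$ is asymptotically centered Gaussian, with efficiency*
$$\frac{(1-z^2)^3(1+2z^2)^2}{1+z^2+4z^4}.$$
*This efficiency exceeds $0.9$ for all $\rho\in[-5/2,-1/4]$.*

The loss in Theorem 3 disappears if the kernels may depend on the data.

**Proposition 3.** *Suppose* **(C1)** *and* **(C2)** *hold, and let $\rho_n^*<0$ be a consistent estimator of ρ. Put*
$$Y_n^*=\frac{R_k(e_{\rho_n^*})}{R_k(p_{\rho_n^*})},\qquad \hat\rho_{n,2}=\frac12-\Big(\frac12-\rho_n^*\Big)\frac{1+Y_n^*}{1-Y_n^*}.$$
*Then $v_n(\hat\rho_{n,2}-\rho)\xrightarrow{d}\mathcal N(0,\gamma^2\sigma^2(\rho))$.*

## 5 Comparison of some estimators

The table gives the ratio of $\gamma^2\sigma^2(\rho)$ to the asymptotic variance. The rows indexed by δ are computed from Corollary 1 of [5], with the parameters of its Section 5.1.

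| Estimator | $\rho=-1/4$ | $\rho=-1$ | $\rho=-5/2$ |
|---|---|---|---|
| Fraga Alves et al. [9] | 0.85 | 0.34 | 0.08 |
| Goegebeur et al. [10], $\delta=1$ | 0.72 | 0.98 | 0.53 |
| Deme et al. [5], $\delta=0$ | 0.56 | 0.99 | 0.68 |
| Deme et al. [5], $\delta=1.5$ | 0.78 | 0.44 | 0.09 |
| $\hat\rho_{n,1}$ | 0.90 | 1 | 0.90 |

For $J=[-5/2,-1/4]$, one has $q\approx0.167$. Asymptotically in m, each additional kernel therefore divides the optimal loss by about 36.

These comparisons concern variances at a common k. They do not rank mean-squared errors when the bias is appreciable, and the parameters in [5] were chosen with bias in mind. The exact constant in Theorem 3 remains open for $q^2>1/5$.

## 6 Proofs

The letter C denotes a constant which may change from line to line.

### 6.1 Hardy space representation

Write $s=1/2-\rho$. Let $\mathcal H^2$ be the Hardy space of $\{\Re s>0\}$, restricted to functions that are real on the real axis. Its squared norm is $(2\pi)^{-1}$ times the integral of the squared modulus on the imaginary axis, and its reproducing kernel is $1/(s+s')$.

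By the Paley–Wiener theorem, $h\mapsto\int_0^1h(u)u^{s-1/2}du$ is an isometry from $L_2$ onto $\mathcal H^2$. The space $L_2^0$ corresponds to the functions vanishing at $1/2$. Hence

$$\int_0^1h(u)u^{s-1/2}du=\frac{s-1/2}{s+1/2}\,\tilde h(s)\tag{8}$$

defines an isometry $h\mapsto\tilde h$ from $L_2^0$ onto $\mathcal H^2$. In view of (6),

$$\langle h,p_\rho\rangle=P_h(s):=\sqrt{2s}\,\tilde h(s),\qquad \langle h,e_\rho\rangle=E_h(s):=2sP_h'(s).\tag{9}$$

In particular, with $s'=1/2-\varrho$,

$$\langle p_\rho,p_\varrho\rangle=\frac{2\sqrt{ss'}}{s+s'},\qquad \langle p_\rho,e_\varrho\rangle=\frac{s-s'}{s+s'}\langle p_\rho,p_\varrho\rangle.\tag{10}$$

**Proof of Lemma 1.** Orthonormality follows from (10) and its derivative at $s=s'$. If $h\in L_2^0$, then $\langle h,u^{-\rho}\rangle=0$ is equivalent to $h\perp p_\rho$, that is, to $\tilde h(s)=0$. In that case, differentiating (8) gives
$$\langle h,u^{-\rho}\log u\rangle=\frac{s-1/2}{s+1/2}\tilde h'(s)=\frac{\langle h,e_\rho\rangle}{\sigma(\rho)}.$$
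This proves the projection formula. Thus $1-\mathrm{eff}_V(\rho)$ is the squared distance from $e_\rho$ to a subspace of V, which is at least $\|Qe_\rho\|^2$.

Let Π be the projection on V. If $\Pi p_\rho\ne0$, then
$$\mathrm{eff}_V(\rho)=\|\Pi e_\rho\|^2-\langle\Pi e_\rho,\Pi p_\rho\rangle^2/\|\Pi p_\rho\|^2.$$
Since $\langle\Pi e_\rho,\Pi p_\rho\rangle=-\langle Qe_\rho,Qp_\rho\rangle$, the equality in (7) follows. The inequality is that of Cauchy–Schwarz. ■

**Proof of Proposition 1.** As a function of s, B is the Blaschke product with zeros $1/2-\varrho_i$. Since $1\in V$, a function $h\in L_2^0$ is orthogonal to $V\cap L_2^0$ exactly when it is orthogonal to V. By (8), this means $\tilde h\in B\mathcal H^2$. The latter space has kernel $B(s)B(s')/(s+s')$. Returning to the variable ρ,
$$\langle Qp_\rho,Qp_\varrho\rangle=B(\rho)B(\varrho)\langle p_\rho,p_\varrho\rangle.$$
This identity and its derivatives yield
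$$\|Qp_\rho\|^2=B^2,\qquad \langle Qe_\rho,Qp_\rho\rangle=-(1-2\rho)BB',\qquad \|Qe_\rho\|^2=B^2+(1-2\rho)^2B'^2.$$
It remains to apply (7). ■

### 6.2 Proofs of Theorems 1 and 2

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and put $\mu_j(t)=\gamma_{n,t}+A_{n,t}(j/k)^{-\rho_{n,t}}$. We need the exponential regression model of [1, 7] in the following form.

**Lemma 2.** *Under* **(C1)** *and* **(C2)**, *the total variation distance between the law of $(Z_j)_{j\le k}$ under $F_{n,t}$ and that of $(\mu_j(t)\xi_j)_{j\le k}$ tends to zero, uniformly for bounded t.*

**Proof.** Let $U_1<\dots<U_n$ be uniform order statistics. One may write $Z_j=j\int_{U_j}^{U_{j+1}}\eta_{n,t}(p)\,dp/p$ on the event $\{U_{k+1}\le2k/n\}$, whose probability tends to one. We may therefore use this formula everywhere, with $\bar\eta(p)=\eta_{n,t}(p\wedge2k/n)$ in place of $\eta_{n,t}$. Both $\bar\eta$ and $\mu_j=\mu_j(t)$ tend uniformly to γ.

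Given $U_{j+1},\dots,U_{k+1}$, one has $U_j=U_{j+1}e^{-\xi/j}$ with ξ standard exponential. Thus $Z_j=\zeta(\xi)$, where $\zeta(0)=0$ and $\zeta'(\xi)=\bar\eta(U_j)$. Integration by parts gives $\mathbb E\zeta(\xi)=\mathbb E\zeta'(\xi)$. The conditional Kullback–Leibler divergence of $Z_j$ from $\mu_j\xi_j$ is therefore
$$\mathbb E\Big[-\xi-\log\frac{\zeta'(\xi)}{\mu_j}+\frac{\zeta(\xi)}{\mu_j}\Big]=\mathbb E\Big[\frac{\zeta'(\xi)}{\mu_j}-1-\log\frac{\zeta'(\xi)}{\mu_j}\Big].$$
Put $r=-\rho_{n,t}$. By the chain rule and **(C2)**, the joint divergence is at most
$$C\sum_{j\le k}\mathbb E(\bar\eta(U_j)-\mu_j)^2\le CA_n^2\sum_{j\le k}(j/k)^{2r}\,\mathbb E\big((nU_j/j)^r-1\big)^2+o(1).$$
For a fixed integer $l\ge r$, one has $|x^r-1|\le|x^l-1|$. The moments of the beta distribution give $\mathbb E((nU_j/j)^l-1)^2\le C/j$. The divergence is thus $O(A_n^2)+o(1)$, and Pinsker's inequality concludes the proof. ■

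The losses in $\mathcal R$ are bounded, so we now take $Z_j=\mu_j(t)\xi_j$. Uniformly in j and bounded t,

$$k^{1/2}(\mu_j(t)-\mu_j(0))=g_t(j/k)+o(1),\qquad g_t(u)=t_1+t_2u^{-\rho}-t_3u^{-\rho}\log u.\tag{11}$$

Let $\Pi_V$ be the projection on V. Expressing the distance to a subspace through its orthogonal complement in V, we get from (3)

$$\min_{t:\,t_3=1}\|\Pi_Vg_t\|^2=\mathrm{eff}_V(\rho)/\sigma^2(\rho).\tag{12}$$

Introduce
$$\mathbb G_n(H)=k^{1/2}\sum_{j\le k}(\xi_j-1)\int_{(j-1)/k}^{j/k}H.$$
Its variance is at most $\|H\|^2$. For fixed H, its largest coefficient tends to zero. By Lindeberg's theorem, the finite-dimensional laws of $\mathbb G_n$ converge to those of a centered Gaussian process $\mathbb G$ with covariance $\langle\cdot,\cdot\rangle$.

**Proof of Theorem 1.** (i) By (11), the log-likelihood ratio of t against 0 is, under $t=0$,
$$\gamma^{-1}\mathbb G_n(g_t)-\|g_t\|^2/(2\gamma^2)+o_{\mathbb P}(1).$$
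By (12) with $V=L_2$, the efficient information for $t_3$ is $1/(\gamma^2\sigma^2(\rho))$. The local asymptotic minimax theorem [18, Theorem 3.11.5] gives the result.

(ii) Replace the kernels by their averages on the k cells, which does not change the statistics. Then replace them by an orthonormal basis of an m-dimensional space of step functions containing them, which loses no information. Along a subsequence not depending on F, each $H_{n,i}$ converges weakly to some $H_i$, and $(\mathbb G_n(H_{n,i}-H_i))_i$ converges in distribution to a vector W. Let V be the span of the $H_i$. If the original kernels converge to linearly independent limits, the Gram–Schmidt procedure shows that V is their span.

We first show that W is independent of $(\mathbb G(H_i))_i$ in the joint limit. Let $\sum x_j(\xi_j-1)$ and $\sum y_j(\xi_j-1)$ be fixed linear combinations of the $\mathbb G_n(H_{n,i}-H_i)$ and of the $\mathbb G_n(H_i)$, respectively. Both coefficient vectors are bounded in $\ell_2$. Moreover $\max|y_j|\to0$, and weak convergence gives $\sum x_jy_j\to0$. The function $\ell(x)=\log\mathbb Ee^{ix(\xi_1-1)}$ satisfies $\ell''(0)=-1$ and $|\ell'''|\le2$. Hence
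$$|\ell(x+y)-\ell(x)-\ell(y)+xy|\le C|xy|(|x|+|y|).$$
Summing over j shows that the joint characteristic function factorizes in the limit.

Center the m statistics by their expectations at $t=0$, and multiply them by $k^{1/2}/\gamma$. By (11), under t the resulting vector converges in distribution to

$$\big(\mathbb G(H_i)+\gamma^{-1}\langle H_i,g_t\rangle+W_i\big)_{i\le m}.\tag{13}$$

This vector is an affine image of $(\xi_j)$, so it is log-concave, and its covariance tends to the identity. Isotropic log-concave densities are bounded by a constant depending only on the dimension [14, Theorem 5.14]. Hence the limit (13) has a density. Log-concave densities converging weakly to a density converge in $L_1$ [4, Proposition 2]. The convergence to (13) therefore holds in total variation, for each t.

Let $t^*$ achieve the minimum in (12), and restrict t to the line $xt^*$, $x\in\mathbb R$. For any finitely supported prior on x and any truncated quadratic loss, the Bayes risk converges to that of the experiment (13). Removing the independent noise W can only decrease this risk. What remains is a Gaussian shift in x with information $\mathrm{eff}_V(\rho)/(\gamma^2\sigma^2(\rho))$. The supremum of its Bayes risks over such priors and truncations is the inverse of the information, which is infinite when the information vanishes. This proves (ii). ■

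**Proof of Theorem 2.** The step function with values $(j/k)^{-\rho_{n,t}}$ is within $k^{-1/2}$ of $u^{-\rho_{n,t}}$ in $L_2$, by monotonicity. Also $\mu_j(t)\to\gamma$ uniformly. Hence, for $H\in L_2^0$ and uniformly for bounded t,

$$R_k(H)=A_{n,t}\langle H,u^{-\rho_{n,t}}\rangle+\gamma k^{-1/2}\Delta_n(H),\qquad \mathbb E(\Delta_n(H)-\mathbb G_n(H))^2\le o(1)\|H\|^2.\tag{14}$$

Let $\bar f=f/|f|$. By **(C3)**, for $x=f(\rho)$ the maximizer in (4) is unique and equals ρ, and $\bar f'(\rho)\ne0$. For x near $f(\rho)$, every maximizer is near ρ and solves $x\cdot\bar f'(\varrho)=0$. The derivative of this expression in ϱ, at $(f(\rho),\rho)$, is $-|f||\bar f'|^2\neq0$. By the implicit function theorem, $\psi_V$ is smooth near $f(\rho)$, and
$$|\nabla\psi_V(f(\rho))|^{-2}=|f|^2|\bar f'|^2=\min_{x\in\mathbb R}|f'+xf|^2=\mathrm{eff}_V(\rho)/\sigma^2(\rho),$$
where the last equality is (12).

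Since $\psi_V$ is scale invariant, we may divide (14) by $A_{n,t}$ and apply the delta method. This gives the stated limit for $v_n(\hat\rho_n^V-\rho_{n,t_n})$ under $F_{n,t_n}$, along every bounded sequence $t_n$. Both assertions follow. ■

### 6.3 Proof of Theorem 3

In view of (3), only spaces $V\subset L_2^0$ need to be considered. We estimate $\sup_{\rho\in J}\|Qe_\rho\|^2$ and then apply Lemma 1. Fix $\varepsilon>0$.

**Step 1: passage to an annulus.** Set $s(w)=b\,\mathrm{dn}(K\theta/\pi,\kappa)$ for $w=e^{i\theta}$, with θ complex. We use the classical properties of dn [20, Chapter 22]. The function s satisfies $s(1/w)=s(w)$ and maps $1<|w|<1/q$ conformally onto $\{\Re s>0\}\setminus[a,b]$. The unit circle is mapped onto $[a,b]$. The outer circle $|w|=1/q$ is mapped bijectively onto $i\mathbb R\cup\{\infty\}$, with a simple zero at $-1/q$ and a simple pole at $1/q$. Holomorphic functions on the half-plane correspond to holomorphic functions on $q<|w|<1/q$ that are invariant under $w\mapsto1/w$.

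The identity $\mathrm{dn}'=-\kappa^2\mathrm{sn}\,\mathrm{cn}$ and the product expansions of sn, cn and dn give

$$\lambda(w):=\frac{ws'(w)}{s(w)}=gq\,(w-w^{-1})\,\Theta(w)\Theta(1/w),\tag{15}$$

where
$$\Theta(w)=\prod_{j\ge1}\frac{1-q^{4j}w^2}{1-q^{4j-2}w^2},\qquad g=\frac{\kappa K}{\pi\sqrt q}.$$
Note that $\Lambda_m=32g^{-3}m^2q^{2m}$. On $1<|w|\le1/q$, the function λ has no zeros, and its only poles are simple ones at $\pm1/q$.

Let $M_r$ denote the mean over $|w|=r$, and put $M_*=M_{1/q}$. Jensen's formula applied to (15) gives $M_*(\log|\lambda|)=\log g$. For $h\in L_2^0$, regard the functions in (9) as functions P and E of w. They are real on the unit circle, and

$$E=2wP'(w)/\lambda,\qquad \|h\|^2=\tfrac12M_*(|P|^2|\lambda|).\tag{16}$$

We shall use the following approximation. Let $\omega\ge0$ be continuous on the outer circle and invariant under conjugation, with integrable logarithm. Then there is a real polynomial S such that

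$$|e^{S(w)-S(1/w)}|^2\,\omega(w)\le(1+\varepsilon)\exp M_*(\log\omega)\qquad\text{for }|w|=1/q.\tag{17}$$

Indeed, $\Re(w^j-w^{-j})=(q^{-j}-q^j)\cos(j\arg w)$ on that circle. It thus suffices to approximate $M_*(\log(\omega+\delta))-\log(\omega+\delta)$ uniformly by a cosine polynomial with zero mean, for a small $\delta>0$.

**Step 2: construction of the kernels.** Apply (17) to $\omega=|\lambda|^{-3}$ and change the sign of S. The function $\Gamma(w)=e^{S(w)-S(1/w)}$ then satisfies

$$|\Gamma|^{-2}|\lambda|^{-3}\le(1+\varepsilon)g^{-3}\qquad\text{on }|w|=1/q.\tag{18}$$

Put $\Omega=w^m\Gamma$. On the unit circle, $\Omega=e^{i\phi}$ with $\phi(\theta)=m\theta+2\Im S(e^{i\theta})$. Fix r with $q^{-1/2}<r<q^{-1}$. For large m, one has $\phi'>0$, and $|\Omega|>1$ on $1<|w|\le r$. Since $\Omega(1/w)=1/\Omega(w)$, the zeros of $\Omega-1/\Omega$ in $1/r\le|w|\le r$ are simple and lie on the unit circle. They are the points $e^{\pm i\theta_l}$, where $\phi(\theta_l)=l\pi$ for $l=0,\dots,m$. Define
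$$\rho_l=1/2-s(e^{i\theta_l}),\qquad V_m=\mathrm{span}\{e_{\rho_{l-1}}+e_{\rho_l}:\ l=1,\dots,m\}.$$

Let $h\in L_2^0\cap V_m^\perp$ with $\|h\|\le1$. All the estimates in this step are uniform in h. By (9), there is a real number $y_0$ such that $E(e^{\pm i\theta_l})=(-1)^ly_0$ for all l. Consequently,
$$Y=\frac{2E-y_0(\Omega+1/\Omega)}{\Omega-1/\Omega}$$
is holomorphic on $1/r\le|w|\le r$. As $Y(1/w)=-Y(w)$, it has an expansion $Y=\sum_{j\ge1}y_j(w^j-w^{-j})$. On the unit circle, this reads

$$E=y_0\cos\phi-2\sin\phi\sum_{j\ge1}y_j\sin j\theta.\tag{19}$$

The unit ball of $\mathcal H^2$ is locally bounded, so $y_0$ and the values of E on $|w|=r$ are $O(1)$. On that circle,
$$y_0+Y=\frac{2E/\Omega-2y_0\Omega^{-2}}{1-\Omega^{-2}}=\frac{2E}{\Omega}+O(r^{-2m}).$$
Hence

$$y_j=M_r(2Ew^{-j}/\Omega)+O(r^{-2m-j}),\qquad j\ge0.\tag{20}$$

The function $\chi=1/(\lambda\Gamma)$ is holomorphic near $r\le|w|\le1/q$. Using (16), integrating by parts and moving the contour gives
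$$M_r(2Ew^{-j}/\Omega)=4M_*\big(Pw^{-m-j}\{(m+j)\chi-w\chi'\}\big).$$
To justify the move, observe that P is continuous on the closed annulus when $\tilde h$ is rational. Rational functions are dense in $\mathcal H^2$. Both sides are continuous in h, because $|\lambda|$ is bounded below on the outer circle. The identity thus holds on all of $L_2^0$.

Let $\alpha_l$ be the Fourier coefficients of $\theta\mapsto(P\chi)(e^{i\theta}/q)$. Parseval's identity, (16) and (18) give
$$\sum_l|\alpha_l|^2\le2(1+\varepsilon)g^{-3}.$$
The Fourier coefficients of $Pw\chi'$ are $O(1)$. Therefore (20) becomes
$$y_j=4mq^{m+j}\{\alpha_{m+j}+O((1+j)/m)\}+O(r^{-2m-j}).$$
Since $r^{-2}<q$, substitution in (19) yields
$$|E|\le4mq^m\Big\{|\alpha_m||\cos\phi|+2|\sin\phi|\sum_{j\ge1}q^j|\alpha_{m+j}|+o(1)\Big\}.$$
Apply the Cauchy–Schwarz inequality and take the supremum over h and θ. Denoting by $Q_m$ the projection associated with $V_m$, we obtain

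$$\sup_{\rho\in J}\|Q_me_\rho\|^2\le(1+\varepsilon+o(1))\,\Lambda_m\max\Big\{1,\frac{4q^2}{1-q^2}\Big\}.\tag{21}$$

**Step 3: upper bound and identifiability.** The $e_\rho$, $\rho\in J$, span a dense subspace of $L_2^0$. Indeed, if $E_h=0$ on $[a,b]$, then $\tilde h$ is a multiple of $s^{-1/2}$, and this forces $\tilde h=0$ in $\mathcal H^2$. By (21), $Q_m$ thus tends to zero strongly, and hence uniformly on compact subsets of $L_2^0$.

Consider the planes spanned by $p_\rho$ and $(p_\varrho-p_\rho)/(\varrho-\rho)$ for $\rho,\varrho\in J$, with the derivative used when $\varrho=\rho$. These two vectors are linearly independent and continuous in $(\rho,\varrho)$. The unit vectors of all these planes therefore form a compact set. For large m, the projection on $V_m$ is then injective on each plane. Since $f(\rho)$ is a smooth positive multiple of the coordinate vector of $\Pi_{V_m}p_\rho$, this is **(C3)**.

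For the same reason, $\sup_J\|Q_mp_\rho\|\to0$. By (7), the bound (21) also holds for $\sup_J(1-\mathrm{eff}_{V_m})$. Letting ε tend to zero slowly with m proves the upper bound.

**Step 4: a test space.** We now choose Γ differently. Put $D_0(w)=(1-q^2w^2)^2$. The weight $\omega=|D_0(w)/D_0(1/w)|^2|\lambda|^3$ is continuous on the outer circle and has geometric mean $g^3$. Take S from (17) and set
$$D=D_0e^S,\qquad \Gamma(w)=D(w)/D(1/w),\qquad \Omega=w^m\Gamma.$$
Again we write $\Omega=e^{i\phi}$ on the unit circle. This time,

$$|\Gamma|^2|\lambda|^3\le(1+\varepsilon)g^3\qquad\text{on }|w|=1/q.\tag{22}$$

The function $N(w)=\Theta(w)D(w)\Theta(1/w)D(1/w)$ is holomorphic near $q\le|w|\le1/q$. It is positive on the unit circle and vanishes at $\pm1/q$. Consider the functions
$$P=N\varpi,\qquad \varpi(w)=\sum_{|j|\le m+1}\varpi_jw^j,\qquad \varpi_j=\varpi_{-j}\in\mathbb R,\qquad \varpi(1)=0.$$
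Each one is a holomorphic function of s with $|P|\le C\min(|s|,1/|s|)$. Hence $P/\sqrt{2s}\in\mathcal H^2$, and $P=P_h$ for some $h\in L_2^0$. These h form a space $\mathcal X_m$ of dimension $m+1$.

We claim that, uniformly in $h\in\mathcal X_m$,

$$\Lambda_m\|h\|^2\le(2+2\varepsilon+o(1))\,M_1(E^2),\tag{23}$$

$$\Lambda_m\|h\|^2\le(1+\varepsilon+o(1))\max_{|w|=1}E^2\qquad\text{if }q^2\le1/2.\tag{24}$$

By Step 3, E does not vanish identically on the unit circle when $h\ne0$. By homogeneity, it suffices to consider sequences $h_m\in\mathcal X_m$ with $M_1(E^2)=1$ for (23), or with $\max_{|w|=1}E^2=1$ for (24). We may pass to subsequences.

In both cases $M_1(E^2)\le1$. On the unit circle, $\partial_\theta P=i\lambda E/2$ and $P(1)=0$. Thus ϖ and $\partial_\theta\varpi$ are bounded in mean square, and $|\varpi_j|\le C/(1+|j|)$. It follows that
$$m|\varpi_{m+1-j}|\le C(1+j),\qquad j\ge0.$$
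Along a subsequence, $mw^{-m-1}\varpi(w)$ therefore converges locally uniformly on $1<|w|\le\infty$ to a holomorphic function $\varpi_\infty$ with real coefficients. Then $mw^{-m}P\to wN\varpi_\infty$ on $1<|w|<1/q$. By Cauchy's estimates $(w^{-m}P)'\to0$, so $w^{1-m}P'$ has the same limit. From (15) and (16),

$$\frac{2E}{\Omega}\longrightarrow Y:=\frac{4wN\varpi_\infty}{\lambda\Gamma}=\frac{4D(1/w)^2\varpi_\infty(w)}{gq(1-w^{-2})}=:\sum_{j\ge0}y_jw^{-j},\tag{25}$$

locally uniformly on $1<|w|<1/q$, with real $y_j$. Since $|N|^2|\lambda|$ is bounded on the outer circle, (16) and (22) give

$$\Lambda_m\|h_m\|^2\longrightarrow g^{-3}M_*(|Y|^2|\Gamma|^2|\lambda|^3)\le(1+\varepsilon)\sum_{j\ge0}q^{2j}y_j^2.\tag{26}$$

It remains to bound the $y_j$. Let τ be a fixed Laurent polynomial and let $l\ge1$. Moving the contour to $|w|=r$ and using (25),

$$M_1(E\tau\Omega^{-l})\longrightarrow\begin{cases}M_r(Y\tau)/2&\text{if }l=1,\\0&\text{if }l\ge2.\end{cases}\tag{27}$$

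Taking $\tau=w^j$ gives $M_1(E\sqrt2\cos(\phi-j\theta))\to y_j/\sqrt2$. By the Riemann–Lebesgue lemma, any fixed finite set of the functions $\sqrt2\cos(\phi-j\theta)$, $j\ge0$, is asymptotically orthonormal. Bessel's inequality yields $\sum y_j^2\le2$. Together with (26), this proves (23).

Suppose now that $|E|\le1$ on the unit circle. For fixed integers $j_0,L\ge1$, put
$$\tau=y_0+\sum_{j=1}^{j_0}y_j\frac{w^j+w^{-j}}2,\qquad \nu=\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)\Omega^{2l}.$$
On the unit circle, τ is real, and ν is nonnegative because it is a Fejér kernel evaluated at $2\phi$. Moreover,
$$M_r(Y\tau)=M_1(\tau^2)=y_0^2+\tfrac12\sum_{j=1}^{j_0}y_j^2=:x.$$
The product $\nu\cos\phi$ is a combination of odd powers of Ω, in which Ω and $1/\Omega$ have coefficient $1-1/(2L)$. By (27), its complex conjugate and the Riemann–Lebesgue lemma,
$$\Big(1-\frac1{2L}\Big)x=\lim M_1(E\tau\nu\cos\phi)\le\lim M_1(|\tau|\nu)=M_1(|\tau|)\le\sqrt x.$$
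Letting L and then $j_0$ tend to infinity gives $y_0^2+\frac12\sum_{j\ge1}y_j^2\le1$. When $q^2\le1/2$, the sum in (26) is thus at most 1. This proves (24).

**Step 5: lower bound.** Let $V\subset L_2^0$ have dimension at most m. There is a unit vector $h\in\mathcal X_m\cap V^\perp$, and $\|Qe_\rho\|\ge|\langle h,e_\rho\rangle|$. If $q^2\le1/2$, (24) gives
$$\sup_{\rho\in J}\|Qe_\rho\|^2\ge\Lambda_m/(1+\varepsilon+o(1)).$$

For arbitrary q, fix an integer $i_0$. Since $\dim(\mathcal X_{m+i}\cap V^\perp)\ge i+1$, one can successively choose orthonormal vectors $h_i\in\mathcal X_{m+i}\cap V^\perp$ for $i=0,\dots,i_0$. Then $\|Qe_\rho\|^2\ge\sum_i\langle h_i,e_\rho\rangle^2$. Averaging over the unit circle and using (23),
$$\sup_{\rho\in J}\|Qe_\rho\|^2\ge\sum_{i=0}^{i_0}M_1(E_{h_i}^2)\ge\frac{\Lambda_m}{2+2\varepsilon+o(1)}\sum_{i=0}^{i_0}q^{2i}.$$

Both bounds are uniform in V. Apply Lemma 1, and let $m\to\infty$, then $i_0\to\infty$ and $\varepsilon\to0$. Since $1/(2(1-q^2))>1$ when $q^2>1/2$, the two bounds together give the lower bound of the theorem. ■

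### 6.4 Proofs of the remaining results

**Proof of Corollary 1.** Every $\rho\in J$ is represented in $\mathcal F$, as one sees by taking $\epsilon=0$ in **(C1)**. By Theorem 1, the infimum is therefore at least $1/(1-L_m(J))$. For the upper bound, apply Theorem 2 to the spaces provided by Theorem 3. ■

**Proof of Corollary 2.** Put $h=\sum_i\partial_i\psi(f(\rho))H_i/\varphi'(\rho)$. Then $\mathcal V(\rho)=\gamma^2\|h\|^2$ and $\langle h,u^{-\rho}\log u\rangle=-1$. The scale invariance of ψ gives $\langle h,u^{-\rho}\rangle=0$.

By location and scale invariance, the gradient of ψ at $(1+\omega f_i(\rho))_i$ equals $\nabla\psi(f(\rho))/\omega$ for $\omega\ne0$. Differentiating the identity of **(C4)** at this point and at $\lambda=1$ gives
$$\sum_i\zeta_i(1+\omega f_i(\rho))\,\partial_i\psi(f(\rho))=0.$$
Letting $\omega\to0$ yields $\langle h,1\rangle=0$. Thus h lies in $V=\mathrm{span}(H_i)\cap L_2^0$, whose dimension is at most $d-1$. By (3), $\mathrm{eff}_V(\rho)\ge\sigma^2(\rho)/\|h\|^2$, which gives the first inequality. The second holds because $L_m(J)$ is nonincreasing in m and positive for large m.

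The estimators of Section 4 of [5] depend only on the four differences $x_{2i-1}-x_{2i}$. In that case, h lies in the span of the four functions $H_{2i-1}-H_{2i}$. ■

**Proof of Proposition 2.** One has $z=(s-3/2)/(s+3/2)$. The functions $\ell_j\in L_2^0$ defined by $\tilde\ell_j(s)=\sqrt3\,z^j/(s+3/2)$ are orthonormal. Direct integration in (8) gives $\sqrt3H_1=\ell_1$ and $\sqrt3H_2=\ell_0-2\ell_2$. Moreover,
$$\langle\ell_j,p_\rho\rangle=z^j\sqrt{1-z^2},\qquad 2s\,\partial_s=(1-z^2)\,\partial_z.$$
By (14), $Y_n\to z/(1-2z^2)$ in probability. This function has a positive derivative on $|z|<1/\sqrt2$, a range which contains the stated values of ρ. So $V=\mathrm{span}(H_1,H_2)$ satisfies **(C3)** near ρ, and $\hat\rho_{n,1}=\hat\rho_n^V$ with probability tending to one. Theorem 2 applies.

The space $V\cap p_\rho^\perp$ is spanned by $h=(1-2z^2)\ell_1-z(\ell_0-2\ell_2)$, for which
$$\|h\|^2=1+z^2+4z^4,\qquad \langle h,e_\rho\rangle=(1-z^2)^{3/2}(1+2z^2).$$
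Lemma 1 gives the efficiency. Its logarithmic derivative with respect to $y=z^2$ is
$$-\frac3{1-y}+\frac4{1+2y}-\frac{1+8y}{1+y+4y^2}\le-3+4-1=0.$$
On $[-5/2,-1/4]$ one has $y\le1/9$, so the efficiency is at least $61952/68526>0.9$. ■

**Proof of Proposition 3.** Take $t=0$ in (14). The form $\Delta_n$ is linear, with $\mathbb E\Delta_n(H)^2\le C\|H\|^2$. Hence, for small δ,
$$\mathbb E\sup_{|\varrho-\rho|\le\delta}|\Delta_n(e_\varrho-e_\rho)|\le\int_{\rho-\delta}^{\rho+\delta}\mathbb E|\Delta_n(\partial_\varrho e_\varrho)|\,d\varrho\le C\delta,$$
and the same holds for $p_\varrho$. By Lemma 2, this equicontinuity in probability carries over to the original sample.

For $H\in L_2^0$, one has $\langle H,u^{-\rho}\rangle=2s\langle H,p_\rho\rangle/\sigma(\rho)$. Put $s^*=1/2-\rho_n^*$. Then (10), (14) and the consistency of $\rho_n^*$ give
$$Y_n^*=\frac{s-s^*}{s+s^*}+\frac{\gamma\sigma(\rho)}{2s\,v_n}\big(\Delta_n(e_\rho)+o_{\mathbb P}(1)\big).$$
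The map $y\mapsto s^*(1+y)/(1-y)$ sends the first term exactly to s, and its derivative tends to $2s$ as $(y,s^*)\to(0,s)$. Therefore $v_n(\hat\rho_{n,2}-\rho)=-\gamma\sigma(\rho)\Delta_n(e_\rho)+o_{\mathbb P}(1)$. The result follows since $\|e_\rho\|=1$. ■
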